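# Approximating heterogeneous fleet planning under hard access restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of a fleet and its routes when each vehicle type has its own fixed cost, variable cost, capacity, and hard limit on the time spent in a city. Customers have unit demands and a common service time. Travel times are symmetric integers satisfying the triangle inequality, vehicles enter through one gate, and each type is available in unlimited number. Let $K$ be the number of types and let $\Delta$ bound the time limits and capacities. We give a deterministic polynomial-time algorithm that respects every limit and whose cost is $O(\log\log\Delta+\log K\log\log K)$ times the set covering lower bound. The factor is also $O(\log\log\Delta\cdot\log\log\log\Delta)$, whatever the number of types. The latter guarantee extends to every nondecreasing route cost function of the number of stops and the route length, when both are at most $\Delta$.

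**Keywords:** Fleet composition; City logistics; Access restrictions; Approximation algorithms

## 1. Introduction

Many cities limit the time that freight vehicles may spend in their centers, with considerable effects on distribution (Quak and de Koster, 2009). When the limit depends on the vehicle type, a carrier must weigh cost, capacity and access time together.

Franceschetti et al. (2017) studied this problem for uniformly spread customers in a rectangle. They divide the rectangle into strips and sectors, and estimate route lengths by continuous approximation. They give a dynamic programming algorithm for two vehicle types and a mixed integer program for more. This leaves open how well the underlying problem can be solved with actual routes, arbitrary customer locations and any number of types.

The fleet size and mix problem goes back to Golden et al. (1984). It is usually treated by continuous approximation (Jabali et al., 2012), or by heuristics and exact methods (see Vidal et al., 2020). With hard, type-dependent time limits, the only general guarantee we know of is the factor $O(\log n)$ of greedy set covering, where $n$ is the number of customers.

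The special case of one type, no capacity and only a fixed cost is the distance-constrained vehicle routing problem (Li et al., 1992). For a limit $T$, Nagarajan and Ravi (2012) obtained the factor $O(\log T)$, and Friggstad and Swamy (2014) improved it to $O(\log T/\log\log T)$. Constant factors are known on trees (Dufay et al., 2022), and when detours rather than lengths are bounded (Friggstad and Swamy, 2014, 2017; Christalla and Traub, 2026). Gørtz et al. (2016) and Li (2026) treat vehicles of different speeds, but they approximate the completion time instead of respecting a limit.

We prove the factor $O(\log\log\Delta+\log K\log\log K)$ for the unit-demand heterogeneous problem of Section 2, and show that $K$ can be replaced by $\min\{K,O(\log^2\Delta)\}$. If $\Delta$ is polynomial in $n$, the guarantee thus falls from $O(\log n)$ to $O(\log\log n\cdot\log\log\log n)$. No relation among costs, capacities and limits is assumed.

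The main difficulty is the number of types. A fractional solution may spread a customer over all of them, so rounding type by type loses a factor $K$. We avoid this loss in three steps. First, we round routes whose restrictions are nested, by passing vehicles from one route to another. Second, we decompose a family of types of equal cost into nested families. Third, we organize types of different costs in a forest along which the losses add up instead of multiplying.

Section 2 presents the model and Section 3 the results. Section 4 concludes. The proofs are in the Appendix.

## 2. Model

### 2.1. Problem setting

Vehicles enter and leave through a gate $0$ and serve a set $V$ of customers with unit demands. Travel times $d(u,v)$ are symmetric nonnegative integers that satisfy the triangle inequality, with $d(0,v)\ge1$. The *height* of $v$ is $a_v=2d(0,v)$. Each stop takes an integer time $h\ge0$.

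A *route* $P$ is a sequence of $|P|$ customers. Its length $\ell(P)$ includes the travel from and to the gate. Type $k\in\{1,\dots,K\}$ has rational costs $f_k,o_k\ge0$, an integer capacity $Q_k$ and an integer limit $T_k$. A route is feasible for type $k$ if
$$|P|\le Q_k,\qquad \ell(P)+h|P|\le T_k,$$
and it then costs $f_k+o_k\ell(P)$. We assume that each customer can be served alone by some type. A *plan* is a set of feasible routes serving all customers, with any number of vehicles of each type. We seek a plan of minimum cost.

This is the cost structure of Franceschetti et al. (2017). Travel between an outside depot and the gate is absorbed in $f_k$, driving wages are absorbed in $o_k$, and service wages are constant.

Logarithms are binary. We put $\Delta=\max\{16,\max_kT_k,\max_kQ_k\}$ and $M=\lceil\log\Delta\rceil$. We use $K$ only as an upper bound on the number of types, and take $K\ge4$.

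**Example 2.1.** Place $n$ customers at the ends of unit-length streets leaving a junction at distance $D-1$ from the gate. Let $h=0$ and let the capacity be $n$. The limit $2D$ requires $n$ vehicles, whereas the limit $2D+2n$ requires one. An arbitrarily small relative violation of a limit can therefore change the optimum by a factor $n$.

### 2.2. Set covering formulation

Let $C(q,\ell)$ be the least cost of a route with $q$ stops and length $\ell$, with $C=\infty$ if no type is feasible. This function is nondecreasing in both arguments. A *fractional cover* gives weights $x_P\ge0$ to routes so that $\sum_{P\ni v}x_P\ge1$ for each customer $v$. The set covering bound $z_{LP}$ is the minimum of $\sum_Px_PC(|P|,\ell(P))$ over fractional covers by feasible routes. It is at most the optimal cost.

### 2.3. Regret of a route

Following Friggstad and Swamy (2014), let $\rho(u,v)=d(u,v)+d(0,u)-d(0,v)$. This quantity is nonnegative and satisfies the directed triangle inequality. The *regret* $\rho(P)$ is its sum over consecutive customers of $P$. If $P$ ends at $v$, then
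$$\ell(P)=a_v+\rho(P).\tag{1}$$
Deleting customers increases neither length nor regret. Greedy cutting divides a route into at most $1+\rho(P)/R$ routes of regret at most $R$.

We use the following result of Friggstad and Swamy (2014). It follows from Theorem 2.2 of Friggstad and Swamy (2017) with $\theta=1/2$.

**Theorem 2.1 (Friggstad and Swamy).** *In any symmetric metric with a root, let $x$ be a fractional cover and let $R>0$. In polynomial time one can cover the customers by at most $14\sum_Px_P(1+\rho(P)/R)$ routes of regret at most $R$.*

## 3. Analytical results

Our main result is the following.

**Theorem 3.1.** *For the problem of Section 2.1, a deterministic polynomial-time algorithm finds a plan of cost*
$$O\big(\min\{\log\log\Delta+\log K\log\log K,\ \ \log\log\Delta\cdot\log\log\log\Delta\}\big)\cdot z_{LP}.$$

**Theorem 3.2.** *With customers and travel times as in Section 2.1, let a route cost $C(|P|,\ell(P))$ for any nonnegative function $C$ that is nondecreasing in both arguments, computable in polynomial time, and infinite when either argument exceeds $\Delta\ge16$. If a plan of finite cost exists, one of cost $O(\log\log\Delta\cdot\log\log\log\Delta)\,z_{LP}$ can be found in deterministic polynomial time.*

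Theorem 3.2 covers, for instance, overtime pay, battery ranges and stepped access charges. All constructions below run in polynomial time.

### 3.1. Profiles and prices

We first compute a fractional solution and reduce the number of types.

**Lemma 3.1.** *After serving alone the customers for whom this costs nothing, one can partition the others into blocks and find a fractional cover of each block by feasible routes. The covers cost $O(z_{LP})$ in total, and each uses $O(M^2)$ types.*

From now on we fix a block and its cover, of cost $Z$. We discard the types that it does not use, so that $K=O(M^2)$.

A *profile* is a quadruple $(c,p,H,R)$ such that every route $P$ of length at most $H+R$ can be cut into feasible routes of total cost at most $c+p|P|$. Such a route is a *trip*, with *opening cost* $c$ and *price* $p$. As in tour partitioning (Haimovich and Rinnooy Kan, 1985), the price takes the place of the capacity.

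Put $\tau_k=T_k-h+\frac12$. By integrality, a route meets the limit of type $k$ if and only if $\ell(P)+h(|P|-1)\le\tau_k$. Let $c_k$ be $f_k+o_k\tau_k$ rounded up to an integer power of 16, and put $p_k=c_k/Q_k$. Let $N(R)=1+\lfloor R/h\rfloor$, with $N=\infty$ if $h=0$.

For an integer $\kappa$ with $c_k\le16^\kappa$ and an interval $J=[H,H+2R]\subseteq[0,\tau_k]$ with $R>0$, define
$$\phi(\kappa,k,J)=\big(16^\kappa,\ \max\{p_k,\,16^\kappa/N(R)\},\ H,\ R\big).\tag{2}$$
This is a profile, because parts of a trip with at most $\min\{Q_k,N(R)\}$ customers are feasible for type $k$. Finally, let
$$\sigma_v=\min\{\tau_k-a_v:\tau_k>a_v\},\qquad \mu=1+\lceil\log(K(M+3))\rceil=O(\log M).$$

Given numbers $\pi_v$, a customer $v$ is *eligible* for a profile if $a_v\le H$ and $p\le\pi_v$. A trip is *affordable* if $p\le\pi_v$ for all its customers.

**Lemma 3.2.** *One can find numbers $\pi_v$ with $\sum_v\pi_v=O(Z)$, a partition of the block into near and far customers, and a fractional cover of each part. Each route $P$ of these covers has one of $O(KM)$ profiles $(c_P,p_P,H_P,R_P)$, its customers are eligible for it, and $\rho(P)\le R_P$. Moreover, $\sum_Px_Pc_P=O(Z)$, and:*

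*(i) in the near cover, either $H_P=2R_P$, or $\sigma_v<8\mu R_P$ for all $v\in P$;*

*(ii) in the far cover, the profile is $\phi(\log_{16}c_k,k,[\tau_k-2R_P,\tau_k])$ for some $k$, and $\sigma_v\ge8\mu R_P$ for all $v\in P$.*

It remains to cover the customers by affordable trips of small total opening cost.

### 3.2. Near customers

A route of the near cover has enough slack to absorb other customers of similar height. We sample routes and insert the customers that the sample misses. Sampling followed by repair was used for capacitated routing by Friggstad et al. (2022).

**Proposition 3.1.** *The near customers can be covered by affordable trips of total opening cost $O(Z\log M)$.*

### 3.3. Single cost class, nested profiles

A *ladder* is a sequence of profiles $(c,p_z,H_z,R_z)$, $z=1,\dots,m$, with a common $c$, in which $p_z$ and $H_z$ are nondecreasing and $R_z$ is nonincreasing. Its members are called *rungs*. Later rungs reach farther but allow less regret.

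**Proposition 3.2.** *Consider a ladder with $m$ rungs, and let $\lambda=1+\lceil\log m\rceil$. Let $x$ be a fractional cover of a set $U$, of total weight $X$. Suppose that each route $P$ has a rung $z(P)$ for which its customers are eligible, and that $\rho(P)\le R_{z(P)}/\lambda$. Then $U$ can be covered by $O(\lambda X)$ affordable trips of opening cost $c$.*

Flow can be rounded at a customer when enough of its routes share a rung. When they do not, we let each route hand its vehicle to a route on a later rung. A small number of new vehicles then moves many routes to coarser rungs, which can happen only a limited number of times.

### 3.4. Single cost class, multiple vehicle types

A customer $v$ *accepts* type $i$ if $\tau_i>a_v$ and $p_i\le\pi_v$. Type $i$ *dominates* type $j$ if $\tau_i\ge\tau_j$ and $p_i\le p_j$. Let $S_\kappa$ be the set of undominated types among those with $c_i\le16^\kappa$, keeping one of any equivalent types. We order $S_\kappa$ by increasing $\tau_i$, which is also the order of increasing $p_i$.

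A *tagged route* is a subsequence $P$ of a route of the far cover, from which it inherits $c_P$ and $R_P$, together with a tag $(\kappa,i)$. We require that $16^\kappa\le c_P$, that $i\in S_\kappa$, and that all customers of $P$ accept $i$. We call $\kappa$ its *class* and put $\delta_P=2\mu R_P$. Thus $\sigma_v\ge4\delta_P$ for $v\in P$.

**Lemma 3.3.** *Let $v$ lie on a tagged route $P$ of class $\kappa$ and accept $j\in S_\kappa$. If $J\subseteq[a_v,\tau_j]$ is an interval with $|J|\ge\delta_P$, then $v$ is eligible for $\phi(\kappa,j,J)$, and $\rho(P)\le|J|/(2\mu)$.*

A ladder with at most $K(M+3)$ rungs has $\lambda\le\mu$, so this lemma supplies the hypotheses of Proposition 3.2.

**Proposition 3.3.** *A fractional cover of total weight $X$ by tagged routes of one class $\kappa$ can be rounded to $O((\log M+\log K\log\log K)X)$ affordable trips of opening cost $16^\kappa$.*

The proof divides heights into geometric bands, as Nagarajan and Ravi (2012) do for one limit. It arranges the bands using Cartesian trees (Vuillemin, 1980), heavy paths (Sleator and Tarjan, 1983) and weighted search trees (Mehlhorn, 1975).

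### 3.5. Multiple cost classes, multiple vehicle types

An expensive route may replace many cheap ones, so customers cannot simply be assigned to their cheapest class. We link each member of $S_{\kappa-1}$ to a member of $S_\kappa$ that dominates it. Outside its cheapest class, a customer then needs only the types on one path of the resulting forest.

**Proposition 3.4.** *The far customers can be covered by affordable trips of total opening cost $O((\log M+\log K\log\log K)Z)$.*

## 4. Conclusions

We have shown that unit-demand fleet planning with hard access limits can be approximated within a nearly doubly logarithmic factor, for any number of vehicle types. The same factor bounds the gap of the set covering relaxation used in column generation.

The constants are large and we have not tested the algorithm computationally. We prove no matching lower bound. Limited availability of each type and asymmetric travel times are outside our results.

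## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Let $\gamma_v=C(1,a_v)>0$, and let block $j$ consist of the customers with $\Delta^j\le\gamma_v<\Delta^{j+1}$. Consider a feasible route of cost $\gamma$. All its customers have $\gamma_v\le\gamma$. Those with $\gamma_v\le\gamma/\Delta$ can be served alone at total cost at most $\gamma$. The others lie in at most two blocks, and we restrict the route to each. Hence the blocks have fractional covers of total cost at most $3z_{LP}$, in which the routes of block $j$ have costs in $[\Delta^j,\Delta^{j+2}]$.

A *template* of block $j$ is a pair $(c,Q)$, where $c=2^i\Delta^j$ with $0\le i\le2M$, and $Q\le\Delta$ is a power of two. Let $\Lambda(c,Q)$ be the largest integer $\ell\ge0$ with $C(Q,\ell)\le c$, and fix a type attaining it. Discard the template if there is no such $\ell$.

Consider the covering program with a column of cost $c+c|P|/Q$ for each template and each route with $\ell(P)\le\Lambda(c,Q)$. A route of the covers above, with cost $\gamma$ and $q$ stops, gives a column of cost at most $6\gamma$: take $\gamma\le c<2\gamma$ and $Q\le q<2Q$. Conversely, a column can be cut into $\lceil|P|/Q\rceil$ feasible routes of the template's type, each of cost at most $c$. There are $O(M^2)$ templates, so it suffices to solve this program within a constant factor.

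Its dual constraints are $\sum_{v\in P}(y_v-c/Q)\le c$. For each template, apply a 3-approximation for orienteering (Chekuri et al., 2012) with rewards $\max\{0,y_v-c/Q\}$ and length bound $\Lambda(c,Q)$. Either this finds a violated constraint, or $y/3$ is dual feasible. The ellipsoid method with approximate separation (Carr and Vempala, 2002; compare Lemma 3.1 of Friggstad and Swamy, 2014) then gives a constant-factor primal solution of polynomial support. ∎

### A.2. Proof of Lemma 3.2

Split each route of type $k$ into its *low* customers, with $a_v\le\tau_k/2$, and its remaining *high* customers. Cut each part at a highest customer, keep this customer in both halves, and reverse the second half. The cost grows by a factor of at most four. Each route $P$ now ends at its maximum height $a$, so (1) gives
$$\rho(P)+h(|P|-1)\le\tau_k-a-\tfrac12.$$

For a high route, take the power of two $R\ge\frac14$ with $2R\le\tau_k-a<4R$, and use the profile in (ii). Then $\rho(P)\le4R$ and $|P|\le4\min\{Q_k,N(R)\}$. Since $\ell(P)>\tau_k/2$, the number $c_k$ is at most 32 times the cost of $P$.

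For a low route, take the power of two $D$ with $\ell(P)\le D<2\ell(P)$, and put
$$H=\min\{D,\tau_k/2\},\quad R=H/2,\quad Q=\min\{Q_k,N(\tau_k/4)\},\quad c=f_k+2o_kD.$$
Then $(c,c/Q,H,R)$ is a profile, since $H+R\le2D$ and $H+R+h(Q-1)\le\tau_k$. The heights on $P$ are at most $H$. Also $\rho(P)\le\ell(P)\le4R$ and $|P|\le4Q$, and $c$ is at most four times the cost of $P$.

Cut each route into at most five routes of regret at most $R$. We obtain a cover with $O(KM)$ profiles and $\sum_Px_P(c_P+p_P|P|)=O(Z)$.

We now filter as in Lin and Vitter (1992). Put $\pi_v=2\sum_{P\ni v}x_Pp_P$, and delete $v$ from the routes with $p_P>\pi_v$. It keeps coverage at least $\frac12$.

Call a remaining pair $(v,P)$ near if $P$ is low or $\sigma_v<8\mu R_P$, and far otherwise. Each customer has coverage at least $\frac14$ from one of the two kinds. Assign it to that kind and delete its other pairs. Split the routes by kind and multiply the weights by four. ∎

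### A.3. Proof of Proposition 3.1

Let $m=O(KM)$ be the number of profiles. Put two near customers in the same *group* if they are eligible for the same profiles and have the same values of $a_v+\sigma_v$ and $\lfloor\log\sigma_v\rfloor$. There are at most $(m+1)^2K(M+2)$ groups.

If $v\in P$, then heights in the group of $v$ differ by at most $8\mu R_P$. Indeed, they are all at most $H_P$ and they differ by less than $\sigma_v$, so Lemma 3.2(i) applies.

Call $c/R$ the *rate* of a profile. Among the profiles whose routes cover $v$ to extent at least $1/(2m)$, let $\phi_v$ have the largest rate. The *hosts* of $v$ are the routes through $v$ whose rate is at most that of $\phi_v$. They have total weight at least $\frac12$.

*Backup routes.* For each group and each profile $\phi=(c,p,H,R)$, consider the customers of the group with $\phi_v=\phi$. Let $X_\phi$ be the total weight of the routes of profile $\phi$. Restrict these routes to those customers, scale them by $2m$, and apply Theorem 2.1. This gives at most $56mX_\phi$ *backup routes* of regret at most $R$, which we make disjoint.

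On a backup route, the distances between consecutive customers sum to the regret plus half the height difference between its ends. This is at most $(1+4\mu)R$. Give the first customer the penalty $w_v=c$. Give each other customer the penalty $w_v=2(c/R)d(u,v)$, where $u$ is its predecessor. Then $\sum_vw_v\le\Gamma\sum_Px_Pc_P$ for some $\Gamma=M^{O(1)}$ with $\Gamma\ge2$.

*Sampling.* Select each route of the near cover independently with probability $\min\{1,2x_P\lceil\ln\Gamma\rceil\}$. A customer is *missed* if none of its hosts is selected, which has probability at most $1/\Gamma$. Keep every other customer on exactly one selected host, and delete all remaining visits.

Consider a maximal run of missed customers on a backup route. If the run begins that route, make it a trip of profile $\phi$. The first penalty pays its opening cost.

Otherwise, let $u$ precede the run, and insert the run after $u$ on the host $P$ of $u$. The inserted customers belong to the group of $u$, so they are eligible for the profile of $P$. The regret of a closed walk equals its length. Hence the regret of $P$ grows by at most twice the distance from $u$ along the run. Multiplied by $c_P/R_P\le c/R$, this growth is at most the sum of the run's penalties.

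Finally, cut each selected route into routes of regret at most $R_P$. By (1) these are affordable trips. The total opening cost is at most
$$2\sum_{P\text{ selected}}c_P+\sum_{v\text{ missed}}w_v,$$
whose expectation is $O(Z\log M)$. Conditional expectations of this expression are explicit, so the selection can be made deterministically. ∎

### A.4. Proof of Proposition 3.2

We may assume that $U\neq\emptyset$ and $x_P\le1$, so $X\ge1$. Let $s$ be the number of routes of positive weight. Replace each $P$ by $(2\lambda+1)\lceil sx_P\rceil$ copies, called *tracks*. Their number $n_T$ is at most $6\lambda sX$, and each customer lies on at least $(2\lambda+1)s$ tracks.

Each track carries a vehicle of its own and a label, initially $z(P)$. Let $\nu(z)<\lambda$ be the exponent of 2 in $z$. Every interval of positive integers has a unique maximizer of $\nu$, since between two integers with equal $\nu$ lies one with larger $\nu$.

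*Step 1: relays.* Process the customers by nonincreasing height. At $v$, take $(2\lambda+1)s$ tracks through $v$, and number them so that their labels satisfy $z_1\le z_2\le\cdots$. If $s$ of them share a label, call it $z(v)$ and continue.

Otherwise $z_{j-s}<z_j$ for all $j>s$, and we perform a *relay*:

- Each track $j>s$ receives the vehicle that was on track $j-s$. Its new label $z_j'$ is the maximizer of $\nu$ in $[z_{j-s},z_j]$.
- The first $s$ tracks keep their labels and receive new vehicles. The former vehicles of the last $s$ tracks retire.
- Customer $v$ is served alone, by a trip of rung $z_1$.

The label of a track never increases, and the label under which a vehicle travels never decreases. Moreover, a track with label $z$ always has $H_z\ge a_u$ for its unprocessed customers $u$. A relay preserves this, because $H_{z_j'}\ge H_{z_{j-s}}\ge a_v$. Consequently $v$ is eligible for rung $z(v)$, or for rung $z_1$ if there is a relay at $v$.

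*Step 2: counting relays.* Uniqueness of the maximizer gives $2\nu(z_j')\ge\nu(z_j)+\nu(z_{j-s})+1$. Summing over the $2\lambda s$ indices $j>s$ and telescoping, we get
$$2\sum_{j>s}\big(\nu(z_j')-\nu(z_j)\big)\ \ge\ 2\lambda s+\sum_{j>s}\big(\nu(z_{j-s})-\nu(z_j)\big)\ \ge\ \lambda s.$$
Each relay thus raises the sum of $\nu$ over all tracks by at least $\lambda s/2$. This sum is at most $\lambda n_T$. There are therefore at most $2n_T/s\le12\lambda X$ relays and at most $3n_T$ vehicles.

*Step 3: walks of the vehicles.* The relays in which a track takes part divide its customers, in processing order, into *stretches*. A relay customer belongs to both adjacent stretches. Each stretch has one label and one vehicle. The number of stretches is at most
$$n_T+(2\lambda+1)s\cdot2n_T/s\le7\lambda n_T.$$

Let $v^+$ and $v^-$ be the first and last processed customers of a stretch of $P$. They are a highest and a lowest customer of the stretch. Walk from $v^-$ through the stretch in the order of $P$, and then to $v^+$.

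If $u$ is first in that order, then $\rho(v^-,u)\le\rho(u,v^-)\le\rho(P)$, because $a_u\ge a_{v^-}$. Similarly, if $u'$ is last, then $\rho(u',v^+)\le\rho(v^+,u')\le\rho(P)$. For a stretch with label $z$, the walk therefore has regret at most $3\rho(P)\le3R_z/\lambda$.

Concatenate the walks of each vehicle in reverse processing order. Consecutive walks meet at a relay customer, and their labels are nonincreasing.

*Step 4: an auxiliary metric.* Take a root and the nodes $(v,z)$ for $v\in U$ and $1\le z\le m$. Put $A=1+\max_vd(0,v)/R_m$ and
$$\eta(v,z)=d(0,v)/R_z+(m-z+1)A,\qquad\eta(\text{root})=0.$$
Introduce undirected edges:

- between $(u,z)$ and $(v,z)$, of length $d(u,v)/R_z$;
- between $(v,z)$ and $(v,z+1)$, of length $\eta(v,z)-\eta(v,z+1)\ge1$;
- between the root and $(v,z)$, of length $\eta(v,z)$.

Along each edge, $\eta$ changes by at most the length of the edge. Hence $\eta$ is the distance from the root. Moving within layer $z$ has regret $\rho(u,v)/R_z$, and lowering the label has regret zero. Raising the label or entering the root has regret at least two.

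Lift the vehicles' walks to this graph and give each the weight $1/s$. They cover $(v,z(v))$ for every customer $v$ without a relay. Their total weight is at most $3n_T/s$, and their total weighted regret is at most $21n_T/s$. Shortcut them to these nodes and apply Theorem 2.1 with $R=1$. We obtain $O(\lambda X)$ paths of regret at most one.

Expand such a path into edges. It never raises the label or returns to the root. If it ends at $(v,z)$, all its labels are at least $z$, so its projection to $U$ has regret at most $R_z$. By (1), the corresponding route has length at most $H_z+R_z$. Each customer $u$ that it serves has $p_z\le p_{z(u)}\le\pi_u$. It is thus an affordable trip. ∎

### A.5. Proof of Lemma 3.3

The left end of $J$ is at least $a_v$, and $p_j\le\pi_v$. Since $|J|/2\ge\mu R_P$, we have $16^\kappa/N(|J|/2)\le c_P/N(R_P)\le\pi_v$, where the last inequality holds by Lemma 3.2(ii) and (2). Also $\rho(P)\le R_P\le|J|/(2\mu)$. ∎

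### A.6. Proof of Proposition 3.3

*Step 1: bands.* Let $\tau^1<\tau^2<\cdots$ be the values $\tau_i$ for $i\in S_\kappa$, and let $\tau^0=0$. Cut each $[\tau^{i-1},\tau^i]$ at those points $\tau^i-2^e$, for integers $e\ge-1$, that lie in its interior. Number the resulting *bands* from left to right, and let $g_j$ be the length of band $j$. There are $n_B\le K(M+3)$ bands. A band $J\subseteq[\tau^{i-1},\tau^i]$ receives the profile (2) of class $\kappa$ and of the type with limit $\tau^i$.

For a customer $v$, let $[\alpha_v,\omega_v]$ be the range of bands lying between $a_v$ and the largest limit in $S_\kappa$ that $v$ accepts. The customer accepts the types of all these bands.

If $\tau^i$ is the first limit above $a_v$ and $2^e\le\tau^i-a_v<2^{e+1}$, then band $\alpha_v$ starts at $\tau^i-2^e$. Hence
$$g_{\alpha_v}\ge2^{e-1}\ge\sigma_v/4\ge\delta_P\quad\text{for every }P\ni v.\tag{3}$$
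For $P$ with tag $(\kappa,i)$, let $e_P$ be the last band in $[0,\tau_i]$ of length at least $\delta_P$. By (3), $\alpha_v\le e_P\le\omega_v$ for all $v\in P$. Lemma 3.3 applies to $(v,P)$ and any band in $[\alpha_v,\omega_v]$ of length at least $\delta_P$.

*Step 2: a tree of bands.* Make the leftmost longest band the root, and recurse on both sides. We count a node among its own ancestors. Ancestors are at least as long as their descendants, and the leftmost longest band of any range is an ancestor of the whole range.

Within $[\tau^{i-1},\tau^i]$, lengths are nonincreasing from the second band on. Only the first and last of these bands can be leaves, so the tree has at most $2K$ leaves.

At each inner node, declare *heavy* a child with the most leaves below it. This partitions the tree into heavy paths. Call a node *rising* if its heavy child is its left child, and *falling* otherwise. From left to right, the falling nodes of a heavy path have nonincreasing lengths, so their profiles form a ladder. Its rising nodes have nondecreasing lengths.

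For a band $e$ and a heavy path $\Pi$ containing an ancestor of $e$, define the following ancestors of $e$ on $\Pi$, when they exist:

- $y_0$ is the lowest one;
- $y_1$ is the rightmost falling one with $y_1\le e$;
- $y_2$ is the leftmost rising one with $y_2>e$.

Let $t_v$ be the leftmost longest band of $[\alpha_v,\omega_v]$, and let $\Pi_v$ be its heavy path. Let $Y_v$ be the set of rising nodes of $\Pi_v$ in $[\alpha_v,\omega_v]$ whose length is at least $g_{\alpha_v}$. These are consecutive among the rising nodes of $\Pi_v$.

*Step 3: three cases.* We claim that for $v\in P$, with $e=e_P$ and $\Pi=\Pi_v$, one of the following holds:
$$\text{(a) }t_v=y_0;\qquad\text{(b) }y_1\ge\alpha_v;\qquad\text{(c) }y_2\in Y_v.$$

The node $t_v$ is an ancestor of $e$. If (a) fails, then $e$ lies in its heavy subtree. If $t_v$ is falling, then $e>t_v$, so $y_1\ge t_v\ge\alpha_v$ and (b) holds.

Suppose that $t_v$ is rising and that (b) fails. Then $e<y_2\le t_v$. Descend $\Pi$ from $t_v$ to $y_2$. A rising node passed on the way lies to the right of $e$, hence of $\alpha_v$. A falling node passed on the way lies to the left of $e$, hence of $\alpha_v$, since (b) fails. In both cases $\alpha_v$ stays in the heavy subtree. Thus $y_2$ is an ancestor of $\alpha_v$, which gives (c).

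We fix one valid case for each pair $(v,P)$.

*Step 4: weights.* Let $W_\Pi$ be the number of leaves below the top of $\Pi$. For $y\in\Pi$, let $w(y)$ count those of these leaves whose $y_1$ or $y_2$ on $\Pi$ equals $y$. The falling nodes have total weight at most $W_\Pi$, and so have the rising nodes.

For a route $P$, let $\Pi_1,\dots,\Pi_r$ be the heavy paths met from the root to $e_P$, and put $W_l=W_{\Pi_l}$. Then $W_{l+1}\le W_l/2$, so
$$\sum_{l<r}\big(1+\log(W_l/W_{l+1})\big)\le2\log(2K).\tag{4}$$
For $l<r$, the leaves below the top of $\Pi_{l+1}$ have the same $y_1$ and $y_2$ on $\Pi_l$ as $e_P$ has. These two nodes therefore have weight at least $W_{l+1}$.

*Step 5: ladders.* In case (a), send the pair to the one-rung ladder $t_v$. A route meets at most $r$ such ladders.

For case (c), build a binary search tree on the rising nodes of each $\Pi$. Use the weights $w(y)+1/n_B$, and choose weighted medians as roots. A node $y$ then has at most $2+\log\big(W_\Pi/(w(y)+1/n_B)\big)$ ancestors in this tree. Send the pair to the one-rung ladder given by the member of $Y_v$ closest to the root. This member depends only on $v$, and it is a search-tree ancestor of $y_2$. By (4), a route meets $O(\log K+\log n_B)=O(\mu)$ such ladders. In cases (a) and (c), Lemma 3.3 applies by (3).

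In case (b), use the rung $y_1$. Lemma 3.3 applies because $\alpha_v\le y_1\le e_P$ and $g_{y_1}\ge g_{e_P}\ge\delta_P$. There are two subcases.

- If $\Pi_v=\Pi_r$, send the pair to the *full* ladder of all falling nodes of $\Pi_v$. A route meets at most one full ladder, and its parameter is $\lambda\le\mu$.
- If $\Pi_v=\Pi_l$ with $l<r$, take the least integer $b\ge0$ with $W_l/w(y_1)\le2^{2^b}$. Send the pair to the *short* ladder $(\Pi_v,b)$, formed by the falling nodes of weight at least $W_l/2^{2^b}$. It has $\lambda\le1+2^b$. By (4), the parameters $\lambda$ of the short ladders met by a route sum to $O(\log K)$.

A customer has three possible ladders that are not short, and at most $B=1+\lceil\log\log2K\rceil$ short ones. Hence it has coverage at least $1/4$ in one of the former, or at least $1/(4B)$ in one of the latter. Assign it to such a ladder.

For each ladder, restrict the routes to the pairs sent there whose customers are assigned there. Scale the weights by $4$ or $4B$, respectively, and apply Proposition 3.2. The total number of trips is $O((\mu+B\log K)X)$. ∎

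### A.7. Proof of Proposition 3.4

*Step 1: a forest of types.* The nodes are the pairs $(\kappa,i)$ with $i\in S_\kappa$, for $\kappa$ between the smallest and largest values of $\log_{16}c_k$. The *shadow* of $(\kappa,i)$ is the set of members of $S_{\kappa-1}$ dominated by $i$. Shadows are intervals of $S_{\kappa-1}$, and they cover it.

Partition $S_{\kappa-1}$ into cells greedily. Take the first unassigned member, and a shadow containing it that extends farthest to the right. The unassigned members of this shadow form a cell, and the owner of the shadow becomes their parent. A shadow containing the first member of a cell cannot extend beyond that cell. Hence each shadow meets at most two cells.

Let $\kappa_v$ be the least $\kappa$ such that $v$ accepts a member of $S_\kappa$, and fix such a member $i_v$. Then $c_{i_v}=16^{\kappa_v}$, so there are at most $K$ distinct nodes $(\kappa_v,i_v)$. Customer $v$ accepts the types of all ancestors of its node. The weight $w$ of a node is the number of distinct nodes $(\kappa_v,i_v)$ in its subtree.

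*Step 2: moving customers to cheaper classes.* Tag each far route of type $k$ with $\kappa=\log_{16}c_k$ and a member of $S_\kappa$ that dominates $k$. In what follows, new routes are subsequences and inherit the weight $x_P$.

First move every customer with $16^{\kappa-\kappa_v}\ge K$ to a subsequence tagged $(\kappa_v,i_v)$. This creates at most $K$ subsequences per route, so it at most doubles $\sum_Px_P16^\kappa$.

Now process the routes by decreasing class. On a route $P$ tagged $(\kappa,i)$, customers with $\kappa_v=\kappa$ stay, and we call these pairs *basic*. For any other customer $v$, let $j\in S_{\kappa-1}$ and $i'\in S_\kappa$ be the ancestors of its node in these two classes. Apply the first rule that fits.

1. If $\tau_j>\tau_i$, move $v$ to the first member of $S_{\kappa-1}$ whose limit exceeds $\tau_i$. Its price is at most $p_j$, so $v$ accepts it.
2. If $p_j<p_i$, move $v$ to the last member of $S_{\kappa-1}$ whose price is below $p_i$. Its limit is at least $\tau_j$, so $v$ accepts it.
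3. If $\tau_{i'}-\tau_j<\delta_P$, move $v$ to the first member of $S_{\kappa-1}$ whose limit exceeds $\tau_{i'}-\delta_P$. Its price is at most $p_j$. Its limit exceeds $a_v$, because $\tau_{i'}-a_v\ge\sigma_v\ge4\delta_P$. So $v$ accepts it.
4. Otherwise $v$ stays, and we call the pair *upgraded*.

Under rules 3 and 4, $j$ lies in the shadow of $i$, so $i'$ takes at most two values on $P$. Thus $P$ creates at most four routes of class $\kappa-1$, which together contribute at most $x_P16^\kappa/4$. Over all routes ever created, we therefore have
$$\sum_Px_P16^\kappa=O(Z).\tag{5}$$
A customer is moved by these rules fewer than $\log_{16}K$ times, so the number of routes is polynomial.

Each customer has coverage at least $\frac12$ from basic pairs or from upgraded pairs. Customers of the first kind are covered by Proposition 3.3, applied separately to each class with doubled weights. By (5), this meets the stated bound.

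*Step 3: upgraded pairs.* Let $v$ be one of the remaining customers. Its upgraded pairs have classes $\kappa_v<\kappa<\kappa_v+\log_{16}K$. For each such class, with ancestors $j$ and $i'$ as above, let $b(v,\kappa)$ be the least integer $b\ge0$ with $w(i')/w(j)\le2^{2^b}$. Then $2^b\le1+2\log(w(i')/w(j))$. The logarithms telescope along the ancestors of $v$, so
$$\sum_\kappa2^{b(v,\kappa)}\le3\log K.$$
Hence in some class $\kappa$ the upgraded pairs cover $v$ to extent at least $2^b/(6\log K)$, where $b=b(v,\kappa)$. Assign $v$ to the ladder $(\kappa,i',b)$ defined as follows.

Its rungs are the profiles $\phi(\kappa,i',[\tau_j,\tau_{i'}])$, for the children $j$ of $(\kappa,i')$ with $\tau_j<\tau_{i'}$ and $w(j)\ge w(i')/2^{2^b}$. Ordered by $\tau_j$, they form a ladder by (2). There are at most $\min\{K,2^{2^b}\}$ rungs, so $\lambda\le\min\{\mu,1+2^b\}$.

Restrict each route of class $\kappa$ to its upgraded customers assigned to this ladder. Give it the rung with the largest $\tau_j$ among the ancestors $j$ of these customers. Since rule 3 did not apply, the interval of this rung has length at least $\delta_P$. It also lies in $[a_v,\tau_{i'}]$ for each of these customers. Lemma 3.3 therefore applies.

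Scale the weights by $6\log K/2^b$ and apply Proposition 3.2. The factor $2^b$ cancels against $\lambda$, so each restricted route contributes an opening cost of $O(x_P16^\kappa\log K)$. A route has at most two values of $i'$ and $O(\log\log K)$ values of $b$. By (5), the total is $O(Z\log K\log\log K)$. ∎

### A.8. Proofs of Theorems 3.1 and 3.2

In each block of Lemma 3.1, apply Lemma 3.2 and Propositions 3.1 and 3.4. Keep each customer on one trip, and cut the trips into feasible routes. The cost is at most the total opening cost plus $\sum_v\pi_v$, which is
$$O\big((\log M+\log K\log\log K)Z\big).$$
The number of types in a block is at most the original number and is also $O(M^2)$. Summing over the blocks proves Theorem 3.1.

For Theorem 3.2, note that the proof of Lemma 3.1 needs only the stated properties of $C$ to compute its template columns. Regard each template of a block as a vehicle type with $f=c$, $o=0$, capacity $Q$ and limit $\Lambda(c,Q)$, and put $h=0$. The template columns give fractional covers by these $O(M^2)$ types, of total cost $O(z_{LP})$. Round them as above. By monotonicity of $C$, each resulting route has true cost at most the fixed cost of its type. ∎
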